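# The Cost of Entropy–Risk Equivalence for Density Matrix Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

For a matrix calibrated density matrix predictor, average entropy equals risk under every proper matrix score. On arbitrary data streams, however, calibration to accuracy $\varepsilon$ takes $d^{\Omega(1/\varepsilon)}$ observations in high dimension $d$. We ask what the equivalence itself costs, when it must hold for every bounded proper matrix score. The answer is $\Theta(d^{3/2}/\varepsilon^3)$ observations for all small $\varepsilon\ge d^{-1/2}$, and a moving average with Wishart noise attains it. Matching the risk of the best constant prediction under every such score takes $\Theta(d^{3/2}/\varepsilon^2)$ observations, with no lower limit on $\varepsilon$. Both tasks need only linearly many observations in classification with $d$ classes. The second is also linear in $d$ for entropies that depend only on eigenvalues, so its additional factor $\sqrt d$ is caused by eigenvectors. The lower bounds use a new family of proper matrix scores built from resolvents.

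## 1 Introduction

The embedded answers of a large language model can be summarized by a density matrix, whose entropy serves as a measure of uncertainty. Gruber et al. (2026) justify this practice by an *entropy–risk equivalence*: under matrix calibration, average entropy equals risk for every proper matrix score. Users can then read their average loss from the predictions alone, whichever score describes their decisions.

That work suggests two routes to the equivalence. The first is temperature scaling, which replaces a positive definite prediction $M$ by $M_\alpha=M^\alpha/\operatorname{tr}M^\alpha$. Under the matrix log score, differentiation gives

$$
\alpha\,\frac{\mathrm d}{\mathrm d\alpha}\big[-y^\top\log(M_\alpha)\,y\big]=-y^\top\log(M_\alpha)\,y+\operatorname{tr}(M_\alpha\log M_\alpha).
$$

Risk and average entropy therefore agree at any interior optimal temperature, whether or not the predictor is calibrated. This concerns only one score, and the uninformative prediction $I/d$ satisfies the same identity.

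The second route, matrix calibration, covers all scores. But it includes calibration on the probability simplex, which on arbitrary sequences needs $d^{\Omega(1/\varepsilon)}$ rounds when $d\ge\varepsilon^{-3}$ (see Tang, 2026, who credits the simplex case to Zou).

We determine how many observations the equivalence needs when it is required for all bounded scores and calibration is not required. The answers may drift arbitrarily over time. Our **contributions** are the following.

- We show in Section 3 that the optimal entropy–risk gap after $T\le d^3$ rounds has order $\min\{1,d^{1/2}T^{-1/3}\}$. The optimal regret for an unknown score has order $\min\{1,d^{3/4}T^{-1/2}\}$ for all $T$.
- We give explicit forecasters attaining these rates in Section 4. For eigenvalue-based scores, perturbing only the eigenvalues attains the smaller optimal regret $\sqrt{d/T}$.
- We construct the scores behind the matching lower bounds in Section 5. These bounds hold for every forecaster.

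## 2 Background

We first fix notation and then describe the closest earlier results.

**Density matrices.** Let $d\ge2$, and let $\mathbb H_d^\Delta$ be the set of real symmetric positive semi-definite $d\times d$ matrices of unit trace. A unit embedding $y$ gives the density matrix $yy^\top$. We write $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Scalar functions act on symmetric matrices through their eigenvalues.

**Proper matrix scores.** A measurable map $\mathbf S$ from $\mathbb H_d^\Delta$ to symmetric matrices is a **proper matrix score** if

$$
\langle\mathbf S(P),M\rangle\ \ge\ \langle\mathbf S(M),M\rangle=:H_{\mathbf S}(M)\qquad\text{for all }P,M\in\mathbb H_d^\Delta .
$$

The function $H_{\mathbf S}$ is its **entropy**. We use the terminology of Gruber et al. (2026). Frongillo (2022) studies the corresponding quantum scores.

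Let $\mathcal S_d$ be the set of proper matrix scores with $\|\mathbf S(P)\|_{\rm op}\le1$ for all $P$, that is, with losses in $[-1,1]$. We call a score **eigenvalue-based** if $H_{\mathbf S}(M)$ depends only on the spectrum of $M$. An example is the score with entropy $1-\lambda_{\max}(M)$.

**Calibration and proper calibration.** In classification, entropy–risk equivalence for all bounded proper scores is called *proper calibration*. It is related to decision calibration (Zhao et al., 2021). Okoroafor et al. (2025) achieve it with about $\varepsilon^{-2}$ rounds for two classes. The multiclass guarantees we know of either fix a family of decision problems in advance (Noarov et al., 2025), are exponential in the number of classes (Hu et al., 2026), or use full calibration and $d^{O(1/\varepsilon)}$ rounds (Fishelson and Mohri, 2026).

**Regret for an unknown score.** Kleinberg et al. (2023) introduced *U-calibration*, which asks for small regret under all bounded proper scores. For $d$ classes, Luo et al. (2024) proved that the optimal worst-case expected average regret has order $\sqrt{d/T}$. Their lower bound uses a single known score. In classification, not knowing the score thus leaves the worst-case rate unchanged. Later refinements adapt to easier scores and also concern finitely many outcomes (Frongillo et al., 2026; Dewasurendra, 2026).

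## 3 Entropy–Risk Equivalence without Calibration

We use the following protocol.

> **Sequential density matrix prediction.** In round $t=1,\dots,T$, a forecaster draws a prediction $P_t\in\mathbb H_d^\Delta$ using the past outcomes and private randomness. It then observes $Y_t\in\mathbb H_d^\Delta$. Typically $Y_t=y_ty_t^\top$, where $y_t$ embeds a reference answer. The forecaster knows $d$ and $T$, but not the score.

**Definition 1 (Gap and Regret).** With $\bar Y=\frac1T\sum_tY_t$, let

$$
\operatorname{Gap}_{\mathbf S}=\underbrace{\frac1T\sum_t\langle\mathbf S(P_t),Y_t\rangle}_{\text{Risk}}-\underbrace{\frac1T\sum_tH_{\mathbf S}(P_t)}_{\text{Average entropy}},\qquad
\operatorname{Reg}_{\mathbf S}=\frac1T\sum_t\langle\mathbf S(P_t),Y_t\rangle-\underbrace{H_{\mathbf S}(\bar Y)}_{\text{Best constant risk}} .
$$

Their minimax values are

$$
\operatorname{Gap}^*(d,T)=\inf\sup\mathbb E|\operatorname{Gap}_{\mathbf S}|,\qquad \operatorname{Reg}^*(d,T)=\inf\sup\mathbb E\operatorname{Reg}_{\mathbf S}.
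$$

The infima range over forecasters, and the suprema over $\mathbf S\in\mathcal S_d$ and outcome sequences.

The score may depend on the entire outcome sequence, but not on the forecaster's random draws. This is the convention of the optimal rate of Luo et al. (2024). The calibration lower bound quoted in Section 1 also holds when the draws are averaged out.

A small gap for *all* scores rules out uninformative predictions. Propriety gives $H_{\mathbf S}(P_t)\le\langle\mathbf S(\bar Y),P_t\rangle$, and hence

$$
\operatorname{Reg}_{\mathbf S}\le\operatorname{Gap}_{\mathbf S}+\operatorname{Gap}_{\mathbf S'}
$$

for the constant score $\mathbf S'\equiv-\mathbf S(\bar Y)$.

We now state the main result. Throughout, $c>0$ is an absolute constant.

**Theorem 1 (Optimal Entropy–Risk Gap).** *For all $d\ge2$ and $T\ge1$,*

$$
\operatorname{Gap}^*(d,T)\le14\,d^{1/2}T^{-1/3}.
$$

*If $T\le d^3$, then also*

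$$
\operatorname{Gap}^*(d,T)\ge c\min\{1,\,d^{1/2}T^{-1/3}\}.
$$

Thus $\Theta(d^{3/2}/\varepsilon^3)$ rounds are necessary and sufficient whenever $d^{-1/2}\le\varepsilon<c$. For regret we obtain the rate at every horizon.

**Theorem 2 (Optimal Regret for an Unknown Score).** *For all $d\ge2$ and $T\ge1$,*

$$
c\min\{1,\,d^{3/4}T^{-1/2}\}\ \le\ \operatorname{Reg}^*(d,T)\ \le\ 4\,d^{3/4}T^{-1/2}.
$$

Both theorems are proved in Appendix A.6 from the results of the next two sections. The lower bounds use only outcomes of the form $yy^\top$.

No single score explains Theorem 2. If $\mathbf S$ is known, one can run online gradient descent (Zinkevich, 2003) on the convex hull of its range and realize each iterate by a random prediction. This set has Frobenius radius at most $\sqrt d$, so the regret is $O(\sqrt{d/T})$. For density matrices, not knowing the score therefore costs a factor of order $d^{1/4}$ once $T\ge d^{3/2}$.

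## 4 Perturbing Density Matrices

A proper matrix score may be discontinuous. We smooth all scores at once by adding a positive definite random matrix to the prediction.

**Lemma 1 (Wishart Stability).** *Let $Z=XX^\top/(2d^2)$, where $X$ is a $d\times2d$ matrix of independent standard Gaussians. Then $\mathbb E\operatorname{tr}Z=1$. For every symmetric $B$, the total variation distance between the laws of $Z$ and $Z+B$ is at most $d^{3/2}\|B\|_1$.*

> **Algorithm 1.** Set $\kappa=d^{3/2}$. In round $t$, draw an independent copy $Z_t$ of $Z$ and predict
> $$P_t=\frac{A_t+\sigma Z_t}{\operatorname{tr}(A_t+\sigma Z_t)}.$$
> **(a) Moving average.** Use $A_1=I/d$ and $A_{t+1}=(1-\eta)A_t+\eta Y_t$, with $\sigma=(\kappa/T)^{1/3}$ and $\eta=1/(\sigma T)$.
>
> **(b) Running sum.** Use $A_t=\sum_{s<t}Y_s$ and $\sigma=\sqrt{\kappa T}$.

**Proposition 1.** *For every $\mathbf S\in\mathcal S_d$ and every outcome sequence, version (a) has $\mathbb E|\operatorname{Gap}_{\mathbf S}|\le14(\kappa/T)^{1/3}$, and version (b) has $\mathbb E\operatorname{Reg}_{\mathbf S}\le4(\kappa/T)^{1/2}$.*

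*If all outcomes are diagonal, the same holds with $\kappa=d$ when $Z$ is replaced by a diagonal matrix of independent exponential variables of mean $1/d$.*

The proofs are in Appendices A.1 and A.2. The diagonal case gives entropy–risk equivalence in classification after $O(d/\varepsilon^3)$ rounds.

Version (a) works because a moving average moves in the direction of its own residual $Y_t-A_t$, while a proper score is a supergradient of its entropy. The gap is then close to a telescoping sum. A similar telescoping of gradient fields appears in Ahunbay's (2024) analysis of gradient dynamics in games.

Version (b) is follow-the-perturbed-leader (Kalai and Vempala, 2005), analysed by smoothing (Abernethy et al., 2014). Kleinberg et al. (2023) observed that this method need not know the score. Wishart noise has also been used in differential privacy (Sheffet, 2019).

Wishart noise changes the eigenvectors, whereas temperature scaling preserves them. For eigenvalue-based scores, preserving them is optimal.

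**Theorem 3 (Eigenvalue Perturbation).** *Write $\sum_{s<t}Y_s=O\operatorname{diag}(\lambda)O^\top$ with $O$ orthogonal, and predict*

$$
P_t\ \propto\ O\operatorname{diag}\big(\lambda+\sqrt{3dT}\,z\big)O^\top,
$$

*where $z$ has independent exponential entries of mean $1/d$. Then $\mathbb E\operatorname{Reg}_{\mathbf S}\le7\sqrt{d/T}$ for every eigenvalue-based $\mathbf S\in\mathcal S_d$ and every outcome sequence.*

*Conversely, there is an eigenvalue-based score in $\mathcal S_d$ for which every forecaster has expected regret at least $\frac18\min\{1,\sqrt{d/T}\}$ on some sequence.*

The proof is in Appendix A.3. It remains to find scores that exploit eigenvectors.

## 5 Hard Scores from Resolvents

An off-diagonal $m\times m$ block of a symmetric matrix splits into $m$ disjoint perfect matchings. Any assignment of signs to one matching has operator norm one. A bounded score can therefore use any of $m$ separate problems, each with $m$ hidden signs. Placing all these signs on the diagonal would take order $m^2$ classes.

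Our data pass through $N$ randomly ordered matchings. The score infers from the prediction which stage has been reached and bets against the hidden signs of that stage. Predictions that lag behind are penalized. Predictions cannot easily run ahead, because the later matchings are unknown and each further stage has a small price. Chains of hidden directions with decreasing offsets go back to Nemirovski (1994), and the hidden signs follow Assouad's method.

The difficulty is low-rank noise. At a given trace norm, its entries can be $\sqrt m$ times larger than those of noise with a flat spectrum. This would let the forecaster run ahead cheaply. We remove this option by clipping eigenvalues with a resolvent, which can be done while keeping the score proper and bounded. The wall function of Bubeck et al. (2019) serves a related purpose in parallel optimization.

For $\tau>0$ and symmetric $Q$, define

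$$
\Phi(Q)=\tau^2Q(Q^2+\tau^2I)^{-1},\qquad \Psi(Q)=\operatorname{tr}\big(\sqrt{Q^2+\tau^2I}-\tau I\big).
$$

Note that $\|\Phi(Q)\|_{\rm op}\le\tau/2$, $\Psi\ge0$ and $\|\nabla\Psi\|_{\rm op}\le1$.

**Lemma 2 (Convex Eigenvalue Clipping).** *Let $a$ be symmetric with $\|a\|_{\rm op}\le1$. Then*

$$
F_a(Q)=4\Psi(Q)+\langle a,\Phi(Q)\rangle
$$

*is convex and satisfies $\|\nabla F_a\|_{\rm op}\le5$. For all symmetric $Q$ and $\Delta$,*

$$
F_a(Q)+\langle\nabla F_a(Q),\Delta-Q\rangle\ \le\ \langle a,\Delta\rangle+4\langle\nabla\Psi(Q),\Delta\rangle+\frac{\|\Delta\|_F^2}{\tau}. \tag{1}
$$

The maximizer of $F_a(Q)$ over $a$ depends only on the clipped matrix $\Phi(Q)$. By (1), the tangent is still controlled by the unclipped value $\langle a,\Delta\rangle$. This leads to the following bound.

**Proposition 2 (Hard Instances).** *Let $m=\lfloor d/3\rfloor$. Suppose that $\delta,\omega>0$ and the integers $N,T\ge1$ satisfy*

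$$
2\delta\le\omega\le\min\{1,2\delta\sqrt m\},\qquad N\le\frac{\omega\sqrt m}{256\,\delta},\qquad T\le\frac{Nm}{(72\,\delta)^2}. \tag{2}
$$

*There is a joint distribution of a score $\mathbf S\in\mathcal S_d$ and rank-one outcomes $Y_1,\dots,Y_T$ under which every forecaster satisfies*

$$
\mathbb E\operatorname{Gap}_{\mathbf S}\ge\frac{\delta}{320},\qquad \mathbb E\operatorname{Reg}_{\mathbf S}\ge\frac{\delta}{320}\Big(1-\frac{1024\,N}{\sqrt m}\Big).
$$

The proofs are in Appendices A.4 and A.5. The expected gap is positive, so every forecaster is *overconfident* on these instances.

The two bounds also explain the two powers of $\varepsilon$. Each stage hides its signs for about $d/\varepsilon^2$ rounds. The regret bound allows about $\sqrt d$ stages, and the gap bound allows about $\sqrt d/\varepsilon$.

## 6 Conclusion

Entropy–risk equivalence for all bounded proper matrix scores is far cheaper than matrix calibration. In high dimension it costs $\Theta(d^{3/2}/\varepsilon^3)$ observations, and small regret for all such scores costs $\Theta(d^{3/2}/\varepsilon^2)$. The exponent $3/2$ separates density matrices from probability vectors.

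These are worst-case results for drifting data, and the constants are not optimized. For $T>d^3$ and large $d$, our bounds place the optimal gap between the orders $d\,T^{-1/2}$ and $d^{1/2}T^{-1/3}$, and we do not determine it. We also make no claim about scores chosen after the random predictions have been seen.

# Appendix

## A MISSING PROOFS

In A.2 and A.3 we extend the entropy to positive semi-definite matrices by $H(A)=\inf_P\langle\mathbf S(P),A\rangle$. For $A\ne0$ we put $\mathbf S(A)=\mathbf S(A/\operatorname{tr}A)$. Then $H$ is concave, positively homogeneous and $1$-Lipschitz in trace norm. By propriety,

$$
H(B)-H(A)\le\langle\mathbf S(A),B-A\rangle. \tag{3}
$$

### A.1 Proof of Lemma 1

The trace identity holds because $X$ has $2d^2$ entries. Let $W=XX^\top$, with first column $(W_{11},w)$ and lower right block $W'$. The Schur complement $W_{11}-w^\top (W')^{-1}w$ is the squared distance of the first row of $X$ from the span of the other rows. It has law $\chi^2_{d+1}$ and is independent of $(w,W')$.

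Adding $s\,e_1e_1^\top$ to $W$ shifts this variable by $s$ and leaves $(w,W')$ unchanged. Shifting a unimodal density by $s$ changes it by at most $|s|$ times its maximum in total variation. With $r=(d-1)/2$, Stirling's inequality bounds the maximum of the $\chi^2_{d+1}$ density by

$$
\frac{r^re^{-r}}{2\,\Gamma(r+1)}\le\frac1{2\sqrt{\pi(d-1)}}\le\frac1{2\sqrt d}.
$$

After rescaling, the distance between $Z$ and $Z+s\,e_1e_1^\top$ is at most $d^{3/2}|s|$. By orthogonal invariance, $e_1$ may be replaced by any unit vector. The claim follows from the spectral decomposition of $B$, translation invariance of total variation, and the triangle inequality. ∎

### A.2 Proof of Proposition 1

Let $\tilde H(A)=\mathbb EH(A+\sigma Z)$ and $\tilde{\mathbf S}(A)=\mathbb E\,\mathbf S(A+\sigma Z)$. Lemma 1 gives

$$
\|\tilde{\mathbf S}(A)-\tilde{\mathbf S}(B)\|_{\rm op}\le\frac{2\kappa}{\sigma}\|A-B\|_1 .
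$$

For diagonal matrices and exponential noise this holds with $\kappa=d$, because shifting one entry by $s$ costs $1-e^{-d|s|}\le d|s|$ in total variation. Averaging (3) in both directions yields

$$
0\le\langle\tilde{\mathbf S}(A),B-A\rangle-\big(\tilde H(B)-\tilde H(A)\big)\le\langle\tilde{\mathbf S}(A)-\tilde{\mathbf S}(B),B-A\rangle\le\frac{2\kappa}\sigma\|B-A\|_1^2. \tag{4}
$$

**Version (a).** Since $\eta\le1$, every $A_t$ is a density matrix. The step $A_{t+1}-A_t=\eta(Y_t-A_t)$ has trace norm at most $2\eta$. Sum (4) over $t$ and use $|\tilde H(A_{T+1})-\tilde H(A_1)|\le2$ to get

$$
\Big|\frac1T\sum_t\langle\tilde{\mathbf S}(A_t),Y_t-A_t\rangle\Big|\le\frac2{\eta T}+\frac{8\kappa\eta}\sigma=10\sigma .
$$

Moreover,

$$
P_t-A_t=\frac{\sigma\,(Z_t-A_t\operatorname{tr}Z_t)}{1+\sigma\operatorname{tr}Z_t},
$$

so $\mathbb E\|P_t-A_t\|_1\le2\sigma$. As $\operatorname{Gap}_{\mathbf S}=\frac1T\sum_t\langle\mathbf S(P_t),Y_t-P_t\rangle$, we obtain $|\mathbb E\operatorname{Gap}_{\mathbf S}|\le12\sigma$. The summands are independent and bounded by $2$ in absolute value. Their average thus has standard deviation at most $2/\sqrt T\le2\sigma$, which gives the bound $14\sigma$.

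**Version (b).** Now $A_{t+1}-A_t=Y_t$ and $|\tilde H-H|\le\sigma$. Summing (4) gives

$$
\sum_t\langle\tilde{\mathbf S}(A_t),Y_t\rangle\le\tilde H(T\bar Y)-\tilde H(0)+\frac{2\kappa T}\sigma\le TH(\bar Y)+2\sigma+\frac{2\kappa T}\sigma=TH(\bar Y)+4\sqrt{\kappa T}.\qquad∎
$$

### A.3 Proof of Theorem 3

**Upper bound.** Put $\sigma=\sqrt{3dT}$ and $h(x)=H(\operatorname{diag}x)$. This function is concave, permutation invariant and $1$-Lipschitz in $\ell_1$. It is almost surely differentiable at $x=\lambda+\sigma z$.

Lewis (1996) shows that if a permutation invariant function is differentiable at $x$, then its spectral extension is differentiable at $O\operatorname{diag}(x)O^\top$, with gradient $O\operatorname{diag}(\nabla h(x))O^\top$. By (3), this gradient is $\mathbf S(P_t)$.

Let $\tilde h(\lambda)=\mathbb Eh(\lambda+\sigma z)$ and $v(\lambda)=\mathbb E\nabla h(\lambda+\sigma z)$. As in A.2, $v$ is a supergradient of $\tilde h$, and

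$$
\|v(\lambda)-v(\lambda')\|_\infty\le\frac{2d}\sigma\|\lambda-\lambda'\|_1. \tag{5}
$$

Fix a round, and write $A=\sum_{s<t}Y_s$ and $Y=Y_t$. Apply (5) to $\lambda$ and the vector with its $i$th and $j$th entries exchanged. Permutation invariance gives

$$
|v_i(\lambda)-v_j(\lambda)|\le L|\lambda_i-\lambda_j|,\qquad L=4d/\sigma.
$$

Hence there is an $L$-Lipschitz function $\phi\colon\mathbb R\to\mathbb R$ with $\phi(\lambda_i)=v_i(\lambda)$ for all $i$, and $\mathbb E\,\mathbf S(P_t)=\phi(A)$.

If $B$ and $B'$ have eigenpairs $(b_i,u_i)$ and $(b'_j,u'_j)$, then

$$
\|\phi(B)-\phi(B')\|_F^2=\sum_{i,j}(\phi(b_i)-\phi(b'_j))^2(u_i^\top u'_j)^2\le L^2\|B-B'\|_F^2 .
$$

Let $\varphi$ be an antiderivative of $\phi$, and put $D=\operatorname{tr}\varphi(A+Y)-\operatorname{tr}\varphi(A)$. Since $\|Y\|_F\le1$,

$$
D=\int_0^1\langle\phi(A+sY),Y\rangle\,\mathrm ds\ge\langle\phi(A),Y\rangle-L/2 .
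$$

Let $\lambda$ and $\lambda'$ list the eigenvalues of $A$ and $A+Y$ in decreasing order. Then $\lambda'-\lambda$ is nonnegative and sums to one. Computing $D$ from the eigenvalues gives $D\le v(\lambda)^\top(\lambda'-\lambda)+L/2$. Together with (5) and concavity, this yields

$$
\mathbb E\langle\mathbf S(P_t),Y_t\rangle\le v(\lambda')^\top(\lambda'-\lambda)+\frac{6d}\sigma\le\tilde h(\lambda')-\tilde h(\lambda)+\frac{6d}\sigma .
$$

Sum over $t$ and use $|\tilde h-h|\le\sigma$. We obtain $T\,\mathbb E\operatorname{Reg}_{\mathbf S}\le2\sigma+6dT/\sigma\le7\sqrt{dT}$.

**Lower bound.** We use the matrix version of the example of Luo et al. (2024). Let $R(P)=\operatorname{sgn}(P-I/d)$ and

$$
\mathbf S(P)=-\frac12\Big(R(P)-\frac{\operatorname{tr}R(P)}d\,I\Big).
$$

Then $\langle\mathbf S(P),M\rangle=-\frac12\langle R(P),M-I/d\rangle$. So $\mathbf S\in\mathcal S_d$, with entropy $-\frac12\|M-I/d\|_1$.

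Let the $y_t$ be independent uniform standard basis vectors. Every forecaster has expected loss zero. Hence $\mathbb E\operatorname{Reg}_{\mathbf S}=\frac d{2T}\mathbb E|\zeta|$, where $\zeta$ is a centered $\operatorname{Bin}(T,1/d)$ variable. Its variance $\nu$ is at least $T/(2d)$, and $\mathbb E\zeta^4\le\nu+3\nu^2$. Hölder's inequality gives

$$
\mathbb E|\zeta|\ge\frac{\nu}{\sqrt{1+3\nu}}\ge\frac12\min\{\nu,\sqrt\nu\},
$$

and the claim follows. ∎

### A.4 Proof of Lemma 2

Work in an eigenbasis of $Q$. Write its eigenvalues as $\tau\tan\theta_k$ with $|\theta_k|<\pi/2$, and put $c_k=\cos\theta_k$. The resolvent

$$
K=(I+\mathrm iQ/\tau)^{-1}
$$

has eigenvalues $c_ke^{-\mathrm i\theta_k}$, and $\Phi(Q)=-\tau\operatorname{Im}K$. Along a real symmetric direction $X$,

$$
D\Phi(Q)[X]=\operatorname{Re}(KXK),\qquad D^2\Phi(Q)[X,X]=\frac2\tau\operatorname{Im}(KXKXK).
$$

Therefore $\nabla F_a=4\nabla\Psi+\operatorname{Re}(KaK)$, which has operator norm at most $5$.

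**Convexity.** Split the middle factor $K$ into two diagonal square roots and use $\|BB'\|_1\le\|B\|_F\|B'\|_F$. This gives

$$
\big|\langle a,D^2\Phi(Q)[X,X]\rangle\big|\le\frac2\tau\sum_{k,l}c_k^2c_lX_{kl}^2=\frac1\tau\sum_{k,l}c_kc_l(c_k+c_l)X_{kl}^2 .
$$

The matrix $\nabla\Psi(Q)$ has eigenvalues $\sin\theta_k$. By the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3), $D^2\Psi(Q)[X,X]=\sum_{k,l}\beta_{kl}X_{kl}^2$, where the $\beta_{kl}$ are the divided differences

$$
\beta_{kl}=\frac{\sin\theta_k-\sin\theta_l}{\tau(\tan\theta_k-\tan\theta_l)}=\frac{c_kc_l(c_k+c_l)}{2\tau\cos^2\frac{\theta_k-\theta_l}2}\ \ge\ \frac{c_kc_l(c_k+c_l)}{2\tau}.
$$

Coinciding eigenvalues are covered by continuity. Thus $2\Psi+\langle a,\Phi\rangle$ and $\Psi$ are convex, and so is $F_a$.

**The tangent inequality.** Let $\rho^2=\sum_k\sin^2\theta_k=\|I-K\|_F^2$. We have

$$
\begin{aligned}
\Psi(Q)-\langle\nabla\Psi(Q),Q\rangle&=-\tau\sum_k(1-c_k)\le-\tau\rho^2/2,\\
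\|\Phi(Q)-\operatorname{Re}(KQK)\|_1&=2\tau\sum_kc_k|\sin\theta_k|^3\le\tau\rho^2,\\
\|KaK-a\|_F&\le\|(K-I)aK\|_F+\|a(K-I)\|_F\le2\rho .
\end{aligned}
$$

The left side of (1) equals

$$
4\big(\Psi(Q)-\langle\nabla\Psi(Q),Q\rangle\big)+\langle a,\Phi(Q)-\operatorname{Re}(KQK)\rangle+4\langle\nabla\Psi(Q),\Delta\rangle+\langle\operatorname{Re}(KaK),\Delta\rangle .
$$

By the three estimates, it is at most

$$
\langle a,\Delta\rangle+4\langle\nabla\Psi(Q),\Delta\rangle+2\rho\|\Delta\|_F-\tau\rho^2 .
$$

The last two terms sum to at most $\|\Delta\|_F^2/\tau$. ∎

### A.5 Proof of Proposition 2

Set $\tau=2\delta/m$ and $\gamma=64\delta/\sqrt m$. Conditions (2) imply

$$
\delta\le\tfrac12,\qquad \gamma N\le\omega/4,\qquad N\le m/2 .
$$

Choose $3m$ orthonormal vectors $u_g,v_g,w_g$, indexed by $g\in\mathbb Z_m$. Let $U$ and $V$ be the projections onto the spans of the $u_g$ and of the $v_g$. Define

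$$
Q(P)=UPV+VPU,\qquad E_{k,g}=u_gv_{g+k}^\top+v_{g+k}u_g^\top .
$$

The linear map $Q$ is self-adjoint and does not increase the operator norm. The $m^2$ matrices $E_{k,g}$ are mutually orthogonal, with $\|E_{k,g}\|_F^2=\|E_{k,g}\|_1=2$. For fixed $k$, they act on mutually orthogonal planes.

**The outcomes.** Draw distinct keys $k_1,\dots,k_N\in\mathbb Z_m$ uniformly at random. Independently draw uniform signs $s_{i,g}\in\{\pm1\}$ for $i\le N$ and $g\in\mathbb Z_m$. Round $t$ belongs to stage $j=\lceil tN/T\rceil$. Given the keys and signs, the rounds are independent, and $Y_t=y_ty_t^\top$ is generated as follows.

- With probability $1/2$, set $y_t=w_{k_j}$.
- Otherwise draw $g$ uniformly, draw $\xi\in\{\pm1\}$ with mean $-\delta s_{j,g}$, and set $y_t=(u_g+\xi v_{g+k_j})/\sqrt2$.

For $1\le i\le N$, let

$$
C_i=\sum_{k\notin\{k_1,\dots,k_N\}}w_kw_k^\top-\sum_{l=i+1}^Nw_{k_l}w_{k_l}^\top .
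$$

Given the keys and signs, an outcome of stage $j$ satisfies

$$
\mathbb E\,Q(Y_t)=\Delta_j:=-\frac\delta{4m}\sum_gs_{j,g}E_{k_j,g},\qquad \mathbb E\langle C_i,Y_t\rangle=-\tfrac12\mathbf 1\{i<j\}. \tag{6}
$$

Note that $\|\Delta_j\|_F^2/\tau=\delta/16$.

**The score.** For $\Theta\subseteq\mathbb Z_m$, put $a_{i,\Theta}=\sum_{g\in\Theta}s_{i,g}E_{k_i,g}$. This matrix has operator norm at most one. Define

$$
f_{i,\Theta}(P)=F_{a_{i,\Theta}}(Q(P))+\omega\langle C_i,P\rangle-\gamma i,\qquad f=\max_{i,\Theta}f_{i,\Theta}.
$$

For fixed $i$, the maximum over $\Theta$ is attained at

$$
\Theta_i(P)=\big\{g:\ s_{i,g}\langle E_{k_i,g},\Phi(Q(P))\rangle\ge0\big\}.
$$

Let $J(P)$ be the smallest maximizing index $i$. Let $\ell(P,\cdot)$ be the affine tangent of $f_{J(P),\Theta_{J(P)}(P)}$ at $P$. Lemma 2 shows that every $f_{i,\Theta}$ is convex. Hence

$$
\ell(P,M)\le f(M)=\ell(M,M).
$$

Every $f_{i,\Theta}$ is $6$-Lipschitz in trace norm and has $|f_{i,\Theta}(0)|\le1/4$. Thus $|\ell|\le20$ on pairs of density matrices. Define $\mathbf S(P)$ by

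$$
\langle\mathbf S(P),M\rangle=-\ell(P,M)/20\qquad\text{for all }M\in\mathbb H_d^\Delta .
$$

Then $\mathbf S\in\mathcal S_d$ and $H_{\mathbf S}=-f/20$. Taking $\Theta=\emptyset$ also shows that

$$
f(P)\ge\omega\langle C_i,P\rangle-\gamma i\qquad\text{for all }i. \tag{7}
$$

Now fix a round $t$ of stage $j$. Write $P=P_t$, $J=J(P)$ and $\theta=|\Theta_j(P)|/m$. Let $\mathcal F$ be generated by the past outcomes, $P$, and $k_1,\dots,k_j$. Given $\mathcal F$, the later keys are a uniform sample without replacement from the $m-j\ge m/2$ remaining keys.

**Step 1: the prediction rarely runs ahead.** For $k\in\mathbb Z_m$, define the $\mathcal F$-measurable number

$$
x(k)=\omega\,w_k^\top Pw_k+\sum_g|\langle E_{k,g},\Phi(Q(P))\rangle|\ \ge0 .
$$

The matrix $\Phi(Q(P))$ has rank at most $2m$ and operator norm at most $\tau/2$. By Cauchy–Schwarz and orthogonality of the $E_{k,g}$,

$$
\sum_kx(k)\le\omega+\sqrt2\,m\,\|\Phi(Q(P))\|_F\le\omega+m^{3/2}\tau\le4\delta\sqrt m .
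$$

Each later key therefore has $\mathbb E[x(k_i)\mid\mathcal F]\le8\delta/\sqrt m=\gamma/8$.

If $J>j$, the inequality $f_{J,\Theta_J(P)}(P)\ge f_{j,\emptyset}(P)$ implies

$$
\frac1{J-j}\sum_{i=j+1}^Jx(k_i)\ge\gamma .
$$

The running averages of an exchangeable sequence form a reverse martingale. Doob's maximal inequality, applied given $\mathcal F$, yields

$$
\mathbb P(J>j)\le1/8. \tag{8}
$$

**Step 2: the current signs remain hidden.** Let $\mu_g=\mathbb E[s_{j,g}\mid\mathcal F]$. Let $\Sigma_g$ be the sum of the values $\xi$ observed with index $g$ earlier in stage $j$. Bayes' rule gives

$$
\mu_g=-\tanh(\Sigma_g\operatorname{artanh}\delta),
$$

so $|\mu_g|\le2\delta|\Sigma_g|$.

The stage has at most $T/N$ earlier rounds. Given the signs, their contributions to $\Sigma_g$ are independent, with second moment $1/(2m)$ and mean $\pm\delta/(2m)$. With $n=T/(2Nm)$, condition (2) gives $\mathbb E\Sigma_g^2\le n+\delta^2n^2\le2n$. Thus

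$$
\mathbb E|\mu_g|\le2\delta\sqrt{T/(Nm)}\le1/36 .
$$

Given $\mathcal F$, at least one of the two values of $s_{j,g}$ places $g$ in $\Theta_j(P)$. Hence $\mathbb P(g\in\Theta_j(P)\mid\mathcal F)\ge(1-|\mu_g|)/2$. Also, $\nabla\Psi(Q(P))$ is $\mathcal F$-measurable with operator norm at most one, and $\|\mathbb E[\Delta_j\mid\mathcal F]\|_1=\frac\delta{2m}\sum_g|\mu_g|$. It follows that

$$
\mathbb E\theta\ge\frac12-\frac1{72},\qquad \mathbb E\langle\nabla\Psi(Q(P)),\Delta_j\rangle\le\frac\delta{72}. \tag{9}
$$

**Step 3: the loss in one round.** Put

$$
L_t=-\ell(P,Y_t)-\gamma J-\frac\omega4\mathbf 1\{J<j\}.
$$

Distinct stages use orthogonal matrices $E_{k,g}$, so

$$
\langle a_{J,\Theta_J(P)},\Delta_j\rangle=-\frac\delta2\,\theta\,\mathbf 1\{J=j\}.
$$

Given the keys and signs, $Y_t$ is independent of $P$. From (1) and (6) we obtain

$$
\mathbb E[L_t\mid\text{keys, signs},P]\ge\frac\delta2\,\theta\,\mathbf 1\{J=j\}+\frac\omega4\mathbf 1\{J<j\}-4\langle\nabla\Psi(Q(P)),\Delta_j\rangle-\frac\delta{16}.
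$$

Since $\omega\ge2\delta$ and $\theta\le1$, the first two terms sum to at least $\frac\delta2(\theta-\mathbf 1\{J>j\})$. By (8) and (9),

$$
\mathbb EL_t\ge\frac\delta2\Big(\frac12-\frac1{72}-\frac18\Big)-\frac\delta{18}-\frac\delta{16}=\frac\delta{16}. \tag{10}
$$

**Step 4: gap and regret.** We have $\gamma(j-J)\le\frac\omega4\mathbf 1\{J<j\}$. Applying (7) with $i=j$ gives

$$
20\big(\langle\mathbf S(P),Y_t\rangle-H_{\mathbf S}(P)\big)=f(P)-\ell(P,Y_t)\ge L_t+\omega\langle C_j,P\rangle .
$$

Given $\mathcal F$, each remaining key is used later with probability $(N-j)/(m-j)\le1/2$. Thus $\mathbb E[C_j\mid\mathcal F]$ is positive semi-definite, and $\mathbb E\langle C_j,P\rangle\ge0$. Averaging (10) over $t$ proves $\mathbb E\operatorname{Gap}_{\mathbf S}\ge\delta/320$.

Finally, $C_N$ is positive semi-definite, so (7) gives $f(\bar Y)\ge-\gamma N$. Since $-\ell(P_t,Y_t)\ge L_t$,

$$
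20\,\mathbb E\operatorname{Reg}_{\mathbf S}=\mathbb Ef(\bar Y)-\frac1T\sum_t\mathbb E\,\ell(P_t,Y_t)\ge\frac\delta{16}-\frac{64\,\delta N}{\sqrt m}.
$$

This is the second bound. ∎

### A.6 Proofs of Theorems 1 and 2

The upper bounds are Proposition 1 with $\kappa=d^{3/2}$. For the lower bounds, a bound under a random score and sequence implies the same bound for some fixed score and sequence. First assume $m=\lfloor d/3\rfloor\ge2048^2$.

**Theorem 1.** Choose

$$
\delta=\frac1{2000}\min\Big\{1,\frac{m^{1/2}}{T^{1/3}},\frac m{T^{1/2}}\Big\},\qquad \omega=\min\{1,2\delta\sqrt m\},\qquad N=\Big\lfloor\frac{\omega\sqrt m}{256\,\delta}\Big\rfloor .
$$

The first two conditions of (2) hold, and $N\ge\min\{\sqrt m/\delta,m\}/512\ge1$. The third holds because

$$
\frac{Nm}{(72\delta)^2}\ge\frac{\min\{m^{3/2}/\delta^3,\ m^2/\delta^2\}}{512\cdot72^2}\ge\frac{2000^2}{512\cdot72^2}\,T\ge T .
$$

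Proposition 2 gives

$$
\operatorname{Gap}^*(d,T)\ge c\min\{1,\ d^{1/2}T^{-1/3},\ d\,T^{-1/2}\}
$$

for every $T$. If $T\le d^3$, the third term is at least the second.

**Theorem 2.** Choose

$$
N=\Big\lfloor\frac{\sqrt m}{2048}\Big\rfloor,\qquad \delta=\min\Big\{\frac12,\frac1{72}\sqrt{\frac{Nm}T}\Big\},\qquad \omega=2\delta .
$$

Conditions (2) hold, and Proposition 2 gives

$$
\operatorname{Reg}^*(d,T)\ge\frac{\delta}{640}\ge c\min\{1,d^{3/4}T^{-1/2}\}.
$$

**Remaining dimensions.** Here $d$ is bounded by an absolute constant, and we decrease $c$ as needed. The lower bound of Theorem 2 follows from that of Theorem 3. For Theorem 1, take the constant score $e_1e_1^\top-e_2e_2^\top$ and let $y_T$ be uniform on $\{e_1,e_2\}$, independently of the past. Then $\mathbb E|\operatorname{Gap}_{\mathbf S}|\ge1/T\ge d^{-3}$ for $T\le d^3$. ∎
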